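# A GLIVENKO–CANTELLI THEOREM FOR SUBMEASURES AND STRONG LAWS FOR CLASSES OF FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

The region between the uniform empirical distribution function and the diagonal is measured by an arbitrary monotone subadditive set function. For every norming that satisfies a one-sided doubling condition, the almost sure upper limit is determined, within a constant factor, by the size in probability and one series involving relative entropy. For additive set functions the criterion is deterministic. Without norming, almost sure convergence to zero is equivalent to convergence in probability together with an integral test. These results give necessary and sufficient conditions for strong laws, uniform over any solid class of scores, for linear combinations of a monotone function of the order statistics.

*Key words and phrases.* Empirical distribution function, L-statistics, submeasure, relative entropy, almost sure rates.

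## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent uniform $(0,1)$ rv's. Write $\xi_{n1}\le\dots\le\xi_{nn}$ for the order statistics of the first $n$, $\Gamma_n$ for their empirical df, and $I$ for the identity. For a continuous nondecreasing weight $h\ge0$, Wellner [16] showed that $\sup|\Gamma_n-I|/h\to0$ with probability one (w.p. 1) exactly when $\int_0^1(1/h)\,dI<\infty$. From this he derived strong laws for
$$T_n=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni})$$
under power bounds on the scores and on $g$.

The two parts of that paper have been developed separately. Almost sure rates for weighted empirical processes were characterized by James [8], Goodman, Kuelbs and Zinn [6] and Einmahl [4], among others, and Mason [11] treated sample quantiles. For $T_n$, van Zwet [15] replaced the power bounds by integrability conditions, Mason [12] obtained necessary and sufficient conditions for certain classes of scores, and Zähle [17] gave sufficient conditions for polynomial rates. The approach nearest to ours is that of Norvaiša [14], who deduced laws for $T_n$ from laws for the empirical df in quasi-Banach function spaces.

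Here we treat both problems at once. For a df $G$ on $[0,1]$, define subsets of $S=(0,1)^2$ by
$$\Delta^+(G)=\{(t,s):t<s\le G(t)\},\qquad \Delta^-(G)=\{(t,s):G(t)<s\le t\}.$$
Let $\Delta(G)$ be their union, and put $\Delta_n=\Delta(\Gamma_n)$. Vertical sections of $\Delta_n$ record the error of the empirical df, and horizontal sections record the error of the sample quantiles. Weighted suprema, weighted Wasserstein distances and the largest error of $T_n$ over a solid class of scores all have the form $\nu(\Delta_n)$ with $\nu$ monotone and subadditive.

Let $\nu$ be any such set function for which $\nu(\Delta_n)$ is measurable, and let $a_n>0$ satisfy $a_n\le Da_k$ for $n\le k\le2n$. Theorem 2 implies that $\nu(\Delta_n)=O(a_n)$ w.p. 1 if and only if this holds in probability and
$$\sum_n n^{-1}\exp\{-R_n(xa_n)\}<\infty\quad\text{for some }x.$$
Here $R_n$ is the exponent suggested by Sanov's theorem, with one correction at the ends of the interval. The same holds for $o(a_n)$, with convergence required for all $x>0$. When $a_n$ is nondecreasing, the series in the $o(a_n)$ criterion can be replaced by a test of Wellner's type (Theorem 3). When $\nu$ is a measure, the condition in probability can be replaced by a deterministic one (Theorem 4). Section 4 applies these results to $T_n$.

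The reduction of almost sure statements to statements in probability is modelled on the theory of sums in Banach spaces; see Kuelbs and Zinn [9] and Ledoux and Talagrand [10], from whom the use of isoperimetry is also borrowed. That theory concerns norms of linear statistics, whereas $\nu(\Delta(G))$ need not be convex, homogeneous or continuous in $G$. For the same reason, neither the large deviation limit theorems of [7] nor Csiszár's inequality for convex sets [2] applies. Section 2 proves the finite-sample inequality that takes their place.

## 2. A two-sided entropy inequality

DEFINITION. A *submeasure* is a function $\nu$ from the Borel subsets of $S$ to $[0,\infty]$ with $\nu(\emptyset)=0$ and $\nu(A)\le\nu(A\cup A')\le\nu(A)+\nu(A')$. We also require that $\nu(\Delta_n)$ be a Borel function of the sample.

For an absolutely continuous df $G$ on $[0,1]$, let $K(G)=\int_0^1G'\log G'\,dI$ and
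$$\Delta^{(n)}(G)=\{(t,s)\in\Delta^+(G):G(t)\ge1/n\}\cup\{(t,s)\in\Delta^-(G):G(t)\le1-1/n\}.$$
Thus we discard the deviations that would be produced by less than one observation. For $x>0$ set
$$p_n(x)=P(\nu(\Delta_n)>x),\qquad R_n(x)=\inf\{nK(G):\nu(\Delta^{(n)}(G))>x\},\tag{1}$$
with $\inf\emptyset=\infty$. The effect of one extreme observation is described by the triangles
$$V(\tau,u)=\{\tau\le t<s\le u\},\qquad V'(\tau,u)=\{1-u<s\le t\le1-\tau\}$$
and by
$$\pi_n(x)=\sup\{\tau>0:\nu(V(\tau,1/n))\vee\nu(V'(\tau,1/n))>x\},\qquad\sup\emptyset=0.$$
Arguments at the two ends of the interval correspond under $(t,s)\mapsto(1-t,1-s)$, and we call them mirror images. The boundary conventions are such that every inclusion used below also holds in mirror form.

For $\tau<1/n$, consider the df with density $1/(n\tau)$, $0$, $1$ on $(0,\tau)$, $(\tau,1/n)$, $(1/n,1)$. It has $nK(G)=-\log(n\tau)$ and $\Delta^{(n)}(G)\supset V(\tau,1/n)$. With its mirror image this gives
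$$n\pi_n(x)\le e^{-R_n(x)}.\tag{2}$$

**THEOREM 1.** *There are absolute constants $C$ and $L$, with $L$ an integer, such that the following hold for every submeasure $\nu$, every $n\ge2$ and every $x>0$.*

(A) *If $p_n(x)\le1/10$, then*
$$P\Big(\max_{Ln\le k\le2Ln}\nu(\Delta_k)>Cx\Big)\le C\big(n\pi_n(x)+e^{-2R_n(x)}\big)\le2Ce^{-R_n(x)}.$$

(B) *For $Ln\le k\le2Ln$ we have $e^{-R_k(Cx)}\le Cp_n(x)$.*

The proof uses two published results. Put $U_n=n(\Gamma_n-I)$ and $\sigma(t)=(t(1-t))^{1/2}$.

First, Mason and van Zwet [13] construct $U_n$ jointly with a Brownian bridge $B$ so that, with absolute positive constants,
$$P\Big(\sup_{t\le d/n}|U_n(t)-n^{1/2}B(t)|>C_1\log d+y\Big)\le C_2e^{-C_3y}\qquad(1\le d\le n,\ y>0),$$
and the same bound holds for $t\ge1-d/n$. Take $d=2^j\wedge n$, let $y$ be a large multiple of $u+j$, and sum over $j\ge0$. This gives an absolute $c_1\ge1$ such that, for each $u\ge1$, with probability at least $1-e^{-u}$,
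$$|U_n-n^{1/2}B|\le c_1\big(u+\log^+(n\sigma^2)\big)\quad\text{on }[0,1].\tag{3}$$
By using the conditional law of the sample given $B$, we can attach such a sample to any given bridge.

Second, let $\mathcal K$ be the set of absolutely continuous $z$ with $z(0)=z(1)=0$ and $\int z'^2\,dI\le1$. By the Gaussian isoperimetric inequality [1], if $\mathcal A\subset C[0,1]$ is compact and $P(B\in\mathcal A)\ge\frac12$, then
$$P(B\notin\mathcal A+\rho\mathcal K)\le e^{-\rho^2/2}\qquad(\rho>0).\tag{4}$$

Fix an integer $r$ such that $1+c_1(5+\log^+a)\le a^{1/2}/5$ for all $a\ge r/2$. On $[r/n,1-r/n]$ we have $n\sigma^2\ge r/2$. So with probability at least $1-e^{-5}$,
$$|U_n-n^{1/2}B|\le n^{1/2}\sigma/5-1\quad\text{on }[r/n,1-r/n].\tag{5}$$

The first lemma is our substitute for convexity. It says that a fixed number of dependent samples can enclose the diagonal at all scales simultaneously.

**LEMMA 1.** *For each $n$ there are eight uniform samples of size $n$ on one probability space whose empirical df's satisfy, with probability at least $9/10$,*
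$$\max_jH_j\ge I+\frac{\sigma}{2n^{1/2}}\quad\text{and}\quad\min_jH_j\le I-\frac{\sigma}{2n^{1/2}}\qquad\text{on }[r/n,1-r/n].$$

PROOF. We use a known planar martingale with deterministic modulus (compare [5]). Let $W,W'$ be independent Brownian motions, and put
$$\theta_u=\int_0^u(n^{-1}+v)^{-1/2}\,dW_v,\qquad f_u=(n^{-1}+u)^{1/2}e^{i\theta_u}.$$
Itô's formula gives $df=ie^{i\theta}dW$. Hence $|\int_0^ue^{i\theta}dW|\ge u^{1/2}-n^{-1/2}$ for all $u$.

This integral is the average of the two processes $Z^\pm=\int e^{i\theta}(dW\pm i\,dW')$, which are planar Brownian motions by Lévy's theorem. Their real and imaginary parts, together with the negatives of these, are eight real Brownian motions $W_j$ with $\max_jW_j(u)\ge(u^{1/2}-n^{-1/2})/\sqrt2$. The bridges $B_j(t)=(1-t)W_j(t/(1-t))$ therefore satisfy
$$\max_jB_j=-\min_jB_j\ge(\sigma-n^{-1/2})/\sqrt2.$$
Attach a sample to each bridge and apply (5), noting that $8e^{-5}<1/10$ and $1/\sqrt2-1/5>1/2$. □

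With $\nu$, $n$ and $x$ given, call a sample of size $n$, or its empirical df $H$, *good* if $\nu(\Delta(H))\le x$.

**LEMMA 2.** *Let $n\ge2$ and $K(G)<\infty$, and suppose that $p_n(x)\le\exp\{-10r(nK(G)+1)\}$. Then for every $k\ge1$, with $\tau=k^{-1}e^{-kK(G)-1}$,*
$$\nu(\Delta^{(k)}(G))\le(8r+2)x+\nu(V(\tau,1/n))+\nu(V'(\tau,1/n)).$$

PROOF. Let $\kappa(a,t)=a\log\frac at+(1-a)\log\frac{1-a}{1-t}$, and let $q$ be the probability that a sample of size $n$ from $G$ is not good. Relative entropy decreases under measurable maps, so
$$nK(G)\ge\kappa(q,p_n(x))\ge q\log(1/p_n(x))-\log2.$$
Thus $q\le1/(10r)$.

Take the samples of Lemma 1 with size $rn$. Transform them by $G^{-1}$, so that their df's become $H_j\circ G$, and cut each into $r$ blocks of size $n$. Since $8rq+1/10<1$, there is an outcome at which the conclusion of Lemma 1 holds and all $8r$ blocks are good. Each $H_j\circ G$ is the average of the df's of its blocks. So wherever $1/n\le G(t)\le1-1/n$, some block has df at least $G(t)$ and some block has df at most $G(t)$. The part of $\Delta(G)$ over these $t$ has submeasure at most $8rx$.

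Now consider the $t$ with $G(t)<1/n$. With probability at least $(1-1/n)^n\ge1/4>q$, the df of a sample from $G$ vanishes at all of them. Hence the corresponding part of $\Delta^-(G)$ has submeasure at most $x$.

If $a=G(t)\ge1/k$, then $K(G)\ge\kappa(a,t)\ge a\log(a/(et))$, which gives $t\ge\tau$. So the part of $\Delta^+(G)$ with $1/k\le G(t)<1/n$ lies in $V(\tau,1/n)$. The case $G(t)>1-1/n$ is the mirror image. □

PROOF OF THEOREM 1. Put $c_2=2c_1$ and fix an integer $L\ge10r\vee(28c_2)^2$.

We first prove (B). Let $\lambda=kK(G)<\infty$, and suppose that $p_n(x)<ce^{-\lambda}$, where $c=e^{-10r}\wedge(4eL)^{-1}$. Since $10rn\le k$, Lemma 2 applies. We have $V(\tau,1/n)\subset\Delta_n$ when $\xi_{n1}\le\tau$, and
$$P(\xi_{n1}\le\tau)\ge n\tau/2\ge e^{-\lambda}/(4eL)>p_n(x).$$
Hence $\nu(V(\tau,1/n))\le x$, and likewise for $V'$. It follows that $\nu(\Delta^{(k)}(G))\le(8r+4)x$. So every $G$ admitted in the definition of $R_k((8r+4)x)$ satisfies $ce^{-kK(G)}\le p_n(x)$, which proves (B).

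We turn to (A). By enlarging $C$ we may assume $R_n(x)>17r$. Fix $\lambda$ with $17r<\lambda<R_n(x)$, so that
$$nK(G)\le\lambda\quad\text{implies}\quad\nu(\Delta^{(n)}(G))\le x.\tag{6}$$
Put $N=Ln$, $\beta=\lambda/(17n)$ and $b=\beta\wedge\frac12$. Throughout, $N\le k\le2N$.

*Step 1: the ends.* The uniform df on $(b,1)$ has $K=-\log(1-b)\le2b\le\lambda/n$. By (6), $\nu\{s\le t\le b\}\le x$.

For the region above the diagonal, let $M$ be the number of $i\le2N$ with $\xi_i\le b$, and let $Y=\sum_{i\le2N}\log^+(b/\xi_i)$. Then
$$Ee^M\le e^{4Nb},\qquad Ee^{Y/2}=(1+b)^{2N}\le e^{2Nb}.$$
Also $N\beta\ge2\lambda$, and $M\le5Nb$ always holds if $b=\frac12$. Hence, outside an event of probability at most $2e^{-2\lambda}+2N\pi_n(x)$,
$$M\le5Nb,\qquad Y\le6N\beta,\qquad\xi_{2N,1}>\pi_n(x).$$
Assume these inequalities, and define
$$f=1+N^{-1}\sum_{i\le2N,\ \xi_i\le b}\xi_i^{-1}1_{(0,\xi_i)},\qquad G(t)=1\wedge\int_0^tf\,dI.$$
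Then $G$ is a df and $\Gamma_k\le G$ on $[0,b]$.

Put $w=\int_0^bf\,dI=b+M/N\le6b$. On $(0,b)$, the density $f/w$ is a mixture of the uniform densities on $(0,b)$ and on the intervals $(0,\xi_i)$, with weights $b/w$ and $1/(Nw)$. Convexity of relative entropy gives
$$K(G)\le\int_0^bf\log f\,dI\le w\log(w/b)+Y/N\le(6\log6+6)\beta\le\lambda/n.$$
The part of $\Delta^+(\Gamma_k)$ over $t\le b$ lies in $\Delta^{(n)}(G)\cup V(\xi_{2N,1},1/n)$, so it has submeasure at most $2x$. Adding the lower triangle and the mirror images, we obtain
$$\nu\big(\Delta_k\cap\{t\le b\text{ or }t\ge1-b\}\big)\le6x\quad\text{for all }k,\tag{7}$$
outside an event of probability at most $4e^{-2\lambda}+4N\pi_n(x)$.

If $b=\frac12$, this covers all of $\Delta_k$. In Steps 2 and 3 we may therefore assume $r/n<b=\beta<\frac12$.

*Step 2: two kinds of small bands.* For a function $v\ge0$ write
$$Z(v)=\{(t,s)\in S:b<t<1-b,\ |s-t|<v(t)\}.$$
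Our first claim is that, for absolutely continuous $v\ge0$ with $v(0)=v(1)=0$,
$$n\int v'^2\,dI\le\lambda\quad\text{implies}\quad\nu(Z(v))\le2x.\tag{8}$$
Let $G(t)=1\wedge\max_{u\le t}(u+v(u))$. This df is constant on each component of $\{G\ne I+v\}$. So $G-I$ is obtained from $v$ by replacing arcs with chords, and
$$K(G)\le\int(G'-1)^2\,dI\le\int v'^2\,dI.$$
Since $G\ge1\wedge(I+v)$ and $b\ge1/n$, the part of $Z(v)$ with $s>t$ lies in $\Delta^{(n)}(G)$. Now (6) and the mirror argument give (8).

Our second claim is that there is a compact $\mathcal A\subset C[0,1]$ with $P(B\in\mathcal A)\ge\frac12$ and
$$\nu\Big(Z\Big(\frac{|y|+\sigma}{4n^{1/2}}\Big)\Big)\le10x\quad\text{for all }y\in\mathcal A.\tag{9}$$
Attach samples of size $n$ to $B$ and to $-B$. With probability greater than $3/4$, both are good and both satisfy (5). The paths $y$ for which this event has positive conditional probability given $B=y$ form a Borel set of probability greater than $3/4$. Let $\mathcal A$ be a compact subset of probability at least $\frac12$.

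For $y\in\mathcal A$ there are then two good df's within $\sigma/(5n^{1/2})$ of $I\pm n^{-1/2}y$ on $(b,1-b)$. Since $8p_n(x)+1/10<1$, there are also eight good df's satisfying the conclusion of Lemma 1. For these ten df's, on $(b,1-b)$,
$$n^{1/2}\max_j(H_j-I)\ge(|y|-\sigma/5)\vee(\sigma/2)\ge(|y|+\sigma)/4.$$
The same bound holds for $n^{1/2}\max_j(I-H_j)$. So the band in (9) lies in $\bigcup_j\Delta(H_j)$, which proves the claim.

*Step 3: the middle.* Let $\mathcal E$ be the compact set of functions
$$c_2\big(N^{1/2}(|y|+\sigma)+N^{1/2}|z|+\lambda\big),\qquad y\in\mathcal A,\quad z\in2\lambda^{1/2}\mathcal K.$$
Use (3) with $u=2\lambda$, (4) with $\rho=2\lambda^{1/2}$, and $\log^+a\le a^{1/2}$. For each $j\le3N$, we find that $|U_j|$ is bounded by a member of $\mathcal E$ with probability at least $1-2e^{-2\lambda}$. Events of this kind are measurable because $\mathcal E$ is compact and $U_j$ is right continuous.

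We now use Ottaviani's argument. Let $k^*$ be the first $k\in[N,2N]$, if any, for which $|U_k|$ is not bounded by a sum of two members of $\mathcal E$. If $k^*=k$ and $|U_{3N}-U_k|$ is bounded by a member of $\mathcal E$, then $|U_{3N}|$ is bounded by none. The increment is independent of $\{k^*=k\}$ and is distributed as $U_{3N-k}$. Hence
$$P(k^*\text{ exists})\le\frac{2e^{-2\lambda}}{1-2e^{-2\lambda}}\le4e^{-2\lambda}.$$

If $k^*$ does not exist, each $|\Gamma_k-I|\le|U_k|/N$ is bounded by a sum of six terms. It is therefore strictly less than seven times the largest of them. Our choice of $L$ gives $7c_2N^{-1/2}\le1/(4n^{1/2})$ and $7c_2\lambda/N\le b$. Thus $\Delta_k\cap\{b<t<1-b\}$ is covered by five bands:

- two bands of the form in (9);
- two bands $Z(|z|/(4n^{1/2}))$ with $z\in2\lambda^{1/2}\mathcal K$;
- the band $Z(v_0)$, where $v_0(t)=t\wedge(1-t)\wedge b$.

The last three satisfy (8), so the total submeasure is at most $26x$. Together with (7), this gives
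$$P\Big(\max_{N\le k\le2N}\nu(\Delta_k)>32x\Big)\le8e^{-2\lambda}+4Ln\pi_n(x).$$
Let $\lambda\uparrow R_n(x)$. The last inequality in (A) follows from (2). □

## 3. Glivenko–Cantelli theorems for submeasures

We now allow the submeasure to depend on $n$. From here on, $p_n$, $R_n$ and $\pi_n$ are computed from $\nu_n$.

ASSUMPTION 1 (Doubling). There is $D\ge1$ such that $\nu_k\le D\nu_n$ whenever $n\le k\le2n$.

For $\nu_n=\nu/a_n$ this restricts only how fast $a_n$ may decrease. We write $C_D$ for constants depending only on $D$. By the Hewitt–Savage law,
$$\Lambda=\limsup_n\nu_n(\Delta_n)$$
is w.p. 1 a constant in $[0,\infty]$. Define
$$\alpha=\inf\{x>0:p_n(x)\le1/10\text{ for all large }n\},\qquad\gamma=\inf\Big\{x>0:\sum_nn^{-1}e^{-R_n(x)}<\infty\Big\}.$$

**THEOREM 2.** *If Assumption 1 holds, then*
$$C_D^{-1}(\alpha\vee\gamma)\le\Lambda\le C_D(\alpha\vee\gamma).$$
*In particular, $\nu_n(\Delta_n)=O(1)$ w.p. 1 if and only if this holds in probability and $\gamma<\infty$. Likewise, $\nu_n(\Delta_n)\to0$ w.p. 1 if and only if this holds in probability and $\gamma=0$.*

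The lower bound needs a Borel–Cantelli lemma for symmetric events. The covariance estimate in its proof is a form of the maximal correlation bound in [3].

**LEMMA 3.** *Let $A_j$ be an event depending symmetrically on $\xi_1,\dots,\xi_{2^j}$. If $\sum P(A_j)=\infty$, then $P(A_j\text{ i.o.})=1$.*

PROOF. For $i<j$, cut the first $2^j$ observations into $m=2^{j-i}$ blocks of length $2^i$, and evaluate the indicator of $A_i$ on each. These $m$ variables are independent, and all have the same covariance with $1_{A_j}$. The Cauchy–Schwarz inequality, applied to their sum, gives
$$|\operatorname{Cov}(1_{A_i},1_{A_j})|\le2^{-(j-i)/2}\big(P(A_i)P(A_j)\big)^{1/2}.$$
Hence $\operatorname{Var}\sum_{j\le J}1_{A_j}\le6\sum_{j\le J}P(A_j)$. By Chebyshev's inequality these increasing sums tend to infinity in probability, and therefore w.p. 1. □

PROOF OF THEOREM 2. Put $D'=D^{\lceil\log_2(2L)\rceil}$, so that $\nu_k\le D'\nu_n$ for $n\le k\le2Ln$.

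Let $x>\Lambda$. Then $p_n(x)\to0$, so $\alpha\le x$. By Lemma 3, $\sum_jp_{2^j}(x)<\infty$. Theorem 1(B), applied to $\nu_{2^j}$, gives
$$e^{-R_k(CD'x)}\le Cp_{2^j}(x)\qquad(L2^j\le k\le L2^{j+1}).$$
Dividing by $k$ and summing shows that $\gamma\le CD'x$.

For the upper bound we prove slightly more:
$$x>\alpha\ \text{ and }\ \sum_n\big(\pi_n(x)+n^{-1}e^{-2R_n(x)}\big)<\infty\quad\text{imply}\quad\Lambda\le CD'x.\tag{10}$$
By (2), the hypothesis holds for every $x>\alpha\vee\gamma$. For large $j$, let $n_j$ minimize $n\pi_n(x)+e^{-2R_n(x)}$ over $2^{j/2}\le n<2^{(j+1)/2}$. The minima are summable, because $\sum1/n$ over these ranges is bounded away from zero. Since $n_{j+1}\le2n_j$, the intervals $[Ln_j,2Ln_j]$ cover all large integers. Theorem 1(A), applied to $\nu_{n_j}$, and the Borel–Cantelli lemma give (10). □

When no rate of decrease is demanded, the strong law differs from the weak law only through the effect of a single observation.

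**THEOREM 3.** (A) *Let $\nu_1\ge\nu_2\ge\cdots$ be submeasures. Then $\nu_n(\Delta_n)\to0$ w.p. 1 if and only if $\nu_n(\Delta_n)\to0$ in probability and*
$$\sum_n\pi_n(x)<\infty\quad\text{for all }x>0.\tag{11}$$

(B) *If $\nu_n=\nu$ for all $n$, then* (11) *holds if and only if $\int_0^1(1/h_x)\,dI<\infty$ for all $x>0$, where*
$$h_x(\tau)=\sup\{u\le1:\nu(V(\tau,u))\vee\nu(V'(\tau,u))\le x\}.$$

PROOF. The number of $n$ with $\nu(V(\tau,1/n))\vee\nu(V'(\tau,1/n))>x$ differs from $1/h_x(\tau)$ by at most one. Its integral over $\tau$ is $\sum_n\pi_n(x)$. This proves (B).

Necessity in (A) follows from Theorem 2 and (2). For sufficiency, fix $x$, put $x'=(8r+4)x$, and choose $m_0\ge2$ with $p_m(x)\le e^{-20r}$ for all $m\ge m_0$.

Suppose $R_k(x')<\infty$, and let $j=\lfloor R_k(x')\rfloor+1$. There is a $G$ with $kK(G)<j$ and $\nu_k(\Delta^{(k)}(G))>x'$. If $j\le k/m_0$, put $m=\lfloor k/j\rfloor\ge m_0$. Then $mK(G)\le1$, so Lemma 2 applies to $\nu_m$ with sample size $m$. Since $\nu_m\ge\nu_k$, one of the two triangles in that lemma has submeasure greater than $x$. Thus $\pi_m(x)\ge k^{-1}e^{-j-1}$, and
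$$k^{-1}e^{-2R_k(x')}\le k^{-1}e^{2-2j}\le e^{3-j}\pi_{\lfloor k/j\rfloor}(x).$$
If instead $j>k/m_0$, then $e^{-2R_k(x')}\le e^{2-2k/m_0}$. Consequently
$$\sum_kk^{-1}e^{-2R_k(x')}\le\sum_ke^{2-2k/m_0}+\sum_jje^{3-j}\sum_m\pi_m(x)<\infty.$$
By (10) with $D=1$, we have $\Lambda\le Cx'$. Since $x$ is arbitrary, $\Lambda=0$. □

For measures, $\alpha$ can be replaced by the mass of a fixed band. Write $\bar t=t\wedge(1-t)$ and
$$\Sigma_n=\{(t,s)\in S:\bar t\ge1/n,\ |s-t|\le(\bar t/n)^{1/2}\},\qquad\alpha^*=\limsup_n\nu_n(\Sigma_n).$$

**THEOREM 4.** *If Assumption 1 holds and each $\nu_n$ is a measure, then*
$$C_D^{-1}(\alpha^*\vee\gamma)\le\Lambda\le C_D(\alpha^*\vee\gamma).$$

PROOF. By Theorem 2 it suffices to show that $\alpha^*\le C_D\Lambda$ and $\alpha\le C_D(\alpha^*\vee\gamma)$.

Let $x>\Lambda$ and $m=\lfloor n/9\rfloor$, so that $p_m(x)\to0$. We have $\sigma(t)/(2m^{1/2})>(\bar t/n)^{1/2}$. For large $n$, Lemma 1 therefore covers $\Sigma_n\cap\{\bar t\ge r/m\}$ by eight sets of $\nu_m$-measure at most $x$.

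The part of $\Sigma_n$ with $t<r/m$ lies in $V(1/n,2r/m)\cup\{s\le t\le r/m\}$. These two sets are contained in $\Delta_m$ when $\xi_{m,2r}\le1/n$ and when $\xi_{m1}>r/m$, respectively. Both probabilities have positive limits, so both sets eventually have $\nu_m$-measure at most $x$. With the mirror images, $\nu_m(\Sigma_n)\le12x$. Hence $\alpha^*\le12D^4x$.

Now let $x>\alpha^*\vee\gamma$, and put $\ell=400$. Let $\Omega_n$ be the event that
$$|\Gamma_n(t)-t|\le\bar t/2\ \text{ whenever }\bar t\ge\ell/n,\qquad\xi_{n1}\wedge(1-\xi_{nn})\ge1/(\ell n).$$
Doob's inequality for the reverse martingale $\Gamma_n(t)/t$ and for its mirror image gives $P(\Omega_n^c)\le8/\ell+2/\ell=1/40$.

Since $x>\gamma$, we can choose $m=m(n)\in[n/(4\ell),n/(2\ell)]$ with $R_m(x)\to\infty$. On $\Omega_n$, the part of $\Delta_n$ with $t<\ell/n$ lies in
$$V(1/(\ell n),1/m)\cup\{s\le t\le\ell/n\}.$$
For large $n$ the first set has $\nu_m$-measure at most $x$, by (2). So has the second, because the uniform df on $(\ell/n,1)$ has $mK\le1$. With the mirror images, $\nu_n(\Delta_n\cap\{\bar t<\ell/n\})\le C_Dx$ on $\Omega_n$.

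Next consider a point with $\bar t\ge\ell/n$ and $d=|s-t|\le\bar t/2$. Define its *level* to be the largest power $2^i$ not exceeding $n\wedge(\bar t/d^2)$. Then $2^i\ge1/\bar t$, so the point lies in $\Sigma_{2^i}$. Moreover,
$$P((t,s)\in\Delta_n)\le2\exp\{-n2^{-i}/6\}.$$
This is trivial if $2^{i+1}>n$. Otherwise it follows from Bernstein's bound $2\exp\{-nd^2/(3\bar t)\}$.

Choose $m_0$ with $\nu_m(\Sigma_m)\le x$ for all $m\ge m_0$. By Fubini's theorem, the expected $\nu_n$-measure of the points of $\Delta_n$ having level at least $m_0$ is at most
$$\sum_{m_0\le2^i\le n}2e^{-n2^{-i}/6}\,D^{1+\log_2(n2^{-i})}\,x\le C_Dx.$$
On $\Omega_n$, every point of $\Delta_n$ with $\bar t\ge\ell/n$ has $\bar t/d^2\ge2/\sup|\Gamma_n-I|$. Its level is therefore at least $m_0$, except on an event whose probability tends to zero. Markov's inequality now gives $p_n(C_Dx)\le1/10$ for all large $n$. □

REMARK 1. Theorems 2 and 4 decide whether $\Lambda$ is zero, finite and positive, or infinite. They do not identify its value in the middle case. For submeasures that are not additive, we give no deterministic formula for $\alpha$.

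## 4. Strong laws for $T_n$

Let $g$ be nondecreasing and left continuous on $(0,1)$; for instance, $g=F^{-1}$ for an arbitrary df $F$. Put $X=g(\xi_1)$. A *score* is a finite signed Borel measure $\psi$ on $(0,1)$ with $\int|g|\,d|\psi|<\infty$. Taking $c_{ni}=n\psi\big(((i-1)/n,i/n]\big)$, we set
$$T_n(\psi)=\int g(\Gamma_n^{-1})\,d\psi,\qquad\mu(\psi)=\int g\,d\psi.$$

ASSUMPTION 2 (Solidity). $\Psi$ is a nonempty class of scores, and $f\psi\in\Psi$ whenever $\psi\in\Psi$ and $f$ is a Borel function with $|f|\le1$.

The scores $J\,dI$ with $|J|$ under a given bound, as in [16], form such a class whenever the required integrals are finite. So do the balls of $L^q$, as in [15], and the balls of any other Banach function space. Put
$$\|f\|_\Psi=\sup_{\psi\in\Psi}\int|f|\,d|\psi|,\qquad E_n=\sup_{\psi\in\Psi}|T_n(\psi)-\mu(\psi)|,\qquad\nu_\Psi(A)=\sup_{\psi\in\Psi}(dg\times|\psi|)(A).$$

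**THEOREM 5.** *Let $g$ be as above, let Assumption 2 hold, and let $a_n>0$.*

(A) *Suppose that $a_n$ is nondecreasing, for example $a_n=1$. Then $E_n/a_n\to0$ w.p. 1 if and only if $E_n/a_n\to0$ in probability and, for all $x>0$,*
$$\sum_nP\Big(\big\|(g-X)^+1_{(0,1/n]}+(X-g)^+1_{(1-1/n,1)}\big\|_\Psi>xa_n\Big)<\infty.\tag{12}$$

(B) *Suppose that $a_n\le Da_k$ for $n\le k\le2n$. Then w.p. 1, $\limsup E_n/a_n$ is within a factor $C_D$ of $\alpha\vee\gamma$, computed from $\nu_n=\nu_\Psi/a_n$.*

(C) *In* (B)*, let $\psi_0$ be a finite measure, let $1\le p<\infty$, $1/p+1/q=1$ and $g\in L^p(\psi_0)$, and take $\Psi=\{J\psi_0:\|J\|_{L^q(\psi_0)}\le1\}$. Let $m_s$ be the Stieltjes measure of $t\mapsto\operatorname{sgn}(g(t)-g(s))\,|g(t)-g(s)|^p$. Then w.p. 1, $\limsup(E_n/a_n)^p$ is within a factor depending only on $D$ and $p$ of the deterministic quantity $\alpha^*\vee\gamma$, computed from the measures*
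$$\nu_n(dt,ds)=a_n^{-p}\,m_s(dt)\,\psi_0(ds).$$

PROOF. The section of $\Delta_n$ at height $s$ is $[\Gamma_n^{-1}(s),s)$ or $[s,\Gamma_n^{-1}(s))$. Its $dg$-measure is $|g(\Gamma_n^{-1}(s))-g(s)|$. By solidity,
$$E_n=\|g(\Gamma_n^{-1})-g\|_\Psi=\nu_\Psi(\Delta_n).$$
This is a lower semicontinuous function of $g(\xi_{n1}),\dots,g(\xi_{nn})$, and so it is measurable. A supremum of measures is monotone and subadditive, so Theorem 2 gives (B).

Except for countably many $\tau$,
$$\nu_\Psi(V(\tau,1/n))=\|(g-g(\tau))^+1_{(0,1/n]}\|_\Psi,$$
$$\nu_\Psi(V'(\tau,1/n))=\|(g(1-\tau)-g)^+1_{(1-1/n,1)}\|_\Psi.$$
Hence (11) is equivalent to (12) for all $x$, and Theorem 3 gives (A).

In (C), duality gives
$$(E_n/a_n)^p=a_n^{-p}\int|g(\Gamma_n^{-1})-g|^p\,d\psi_0=\nu_n(\Delta_n),$$
and Theorem 4 applies. □

REMARK 2. If $g$ is left continuous and only locally of bounded variation, or if $\Psi$ is not solid, we still have $E_n\le\nu_\Psi(\Delta_n)$ with $|dg|$ in place of $dg$. The criteria of Section 3 are then sufficient. They need not be necessary, since errors can cancel within a single statistic.

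We close with three examples. In them, $\log\log n$ is read as $1$ for $n<16$.

EXAMPLE 1. Let $\nu(A)=\sup_Aw$ for a function $w\ge0$ on $S$, with $\nu(\Delta_n)$ measurable. The least value of $K(G)$ subject to $G(t)=a$ is $\kappa(a,t)$. So (1) becomes
$$R_n(x)=n\inf\{\kappa(s_n,t):w(t,s)>x\},$$
where $s_n=s\vee n^{-1}$ if $s>t$, and $s_n=s\wedge(1-n^{-1})$ if $s\le t$. This covers weighted suprema of both empirical and quantile processes.

In particular, take $w=|s-t|/h(t)$ with $h$ positive and nondecreasing and $h(0+)=0$. Then $h_x(\tau)=\tau+xh(\tau)$ for small $\tau$. By monotonicity, integrability of either $1/h_x$ or $1/h$ forces $h(\tau)/\tau\to\infty$, so the two conditions are equivalent. They also imply convergence in probability, since $\sup_t\Gamma_n(t)/t$ is bounded in probability. Thus Theorem 3 reduces to Wellner's criterion.

EXAMPLE 2. Neither the weak law nor the monotonicity of $\nu_n$ can be omitted from Theorem 3.

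Let $\nu$ be the unit mass at $(\frac12,\frac12)$, which corresponds to the median of a Bernoulli$(\frac12)$ sample. Then $\pi_n(x)=0$ for $n\ge3$, but $P(\nu(\Delta_n)=1)\to\frac12$.

Next let $\nu_n$ be $(n/\log\log n)^{1/2}$ times length on the line $t=\frac12$. Then (11) holds and $\nu_n(\Delta_n)\to0$ in probability. However, $R_n(x)\sim2x^2\log\log n$, so $\gamma=2^{-1/2}$. This is also the value of $\Lambda$ given by the law of the iterated logarithm.

EXAMPLE 3. Take $g=I$ and the scores $J_n(s)=(\lceil ns\rceil/n)^{\delta-2}$ of Example 3 in [16], with $0<\delta<1$. The largest error over all scores $J\,dI$ with $|J|\le J_n$ is $E_n=\int|\Gamma_n^{-1}-I|J_n\,dI$. We show that $0<\limsup E_n/a_n<\infty$ w.p. 1, where
$$a_n=\begin{cases}n^{-\delta}\log\log n,&\delta<\frac12,\\ n^{-1/2}\log n,&\delta=\frac12,\\ (n^{-1}\log\log n)^{1/2},&\delta>\frac12.\end{cases}$$

PROOF. Constants may depend on $\delta$. Let $\omega_n=dt\times J_n(s)\,ds$ and $\nu_n=\omega_n/a_n$. Since $J_n(s)\asymp(s\vee n^{-1})^{\delta-2}$, Assumption 1 holds and
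$$\omega_n(\Sigma_n)\asymp n^{-1/2}\int_{1/n}^1t^{\delta-3/2}\,dt.$$
So $\alpha^*<\infty$, and $\alpha^*>0$ when $\delta=\frac12$.

Suppose $nK(G)\le\lambda$ with $\lambda\ge1$, and put $f=(G')^{1/2}-1$. Then $\int f^2\,dI\le K(G)$, and
$$|G(t)-t|\le2\int_0^t|f|\,dI+\lambda/n.$$
The right side is at most $t/2$ for $t\ge25\lambda/n$. On this range use the Cauchy–Schwarz and Hardy inequalities, and for smaller $t$ use $\int J_n\,dI\asymp n^{1-\delta}$. The result is
$$\omega_n(\Delta(G))\le C\lambda n^{-\delta}+C\Big(\frac\lambda n\int_{1/n}^1t^{2\delta-2}\,dt\Big)^{1/2}.$$
For $\lambda=2\log\log n$ this is $O(a_n)$. Hence $\gamma<\infty$.

For $\delta<\frac12$, let $G$ be uniform on $(\log\log n/(2n),1)$. For $\delta>\frac12$, let $G(t)=t+a_n\bar t$. In both cases, for large $n$, we have $nK(G)\le\log\log n$ and $\omega_n(\Delta^{(n)}(G))\ge ca_n$ with $c>0$. Hence $\gamma>0$. Theorem 4 completes the proof. □

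The three rates have different causes. The first comes from unusually long gaps at the origin, the second from typical fluctuations added over all scales, and the third from Gaussian deviations in the middle of the sample.
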